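\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,bm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tn}[1]{\interleave #1\interleave}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[BDDC for constrained optimal control]{A balancing domain decomposition method for constrained elliptic optimal control: convergence for arbitrary active sets and the size of the coarse space}
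\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{49M15, 49M41, 65F10, 65N30, 65N55}
\keywords{control constraints, state constraints, hybridizable discontinuous Galerkin methods, BDDC algorithms, adaptive coarse spaces}

\begin{abstract}
A balancing domain decomposition by constraints (BDDC) algorithm is analyzed for the indefinite Newton systems of an elliptic optimal control problem with control constraints and penalized state constraints. The problem is posed on a convex polygon and discretized by a hybridizable discontinuous Galerkin (HDG) method. With deluxe scaling and locally computed primal constraints, GMRES converges at any prescribed rate in a discrete $H^2$ norm, for all active sets and without a smallness condition on the subdomain size $H$. If only one kind of constraint is present and the HDG stabilization is of order $1/h$, then $O((1+\log(H/h))^2)$ primal constraints per edge suffice for the variational discretization, uniformly in the regularization parameter $\beta$ and the penalty parameter $\gamma$. If both kinds are present, the number is $O(1+(H/\ell)^{2/3})$ up to logarithmic factors, where $\ell=(\beta/\gamma)^{1/4}$. Polynomial growth is then unavoidable. For suitable active sets, every two-level BDDC method with a bounded iteration count needs at least of order $(H/\ell)^{1/2}$ constraints per edge on all fine meshes. An example with piecewise constant controls and constraints on element means attains the exponent $2/3$.
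\end{abstract}

\maketitle

\section{Introduction}

Elliptic optimal control problems with pointwise bounds are commonly solved by a semismooth Newton or active set method \cite{HIK}, with the state bound replaced by a penalty. Each step requires the solution of a coupled system for the state and the adjoint state. Its zero order coefficients depend on the regularization parameter $\beta$, on the penalty parameter $\gamma$, and on two active sets. These sets change from step to step and have no a priori regularity.

Without inequality constraints, solvers that are robust in $\beta$ are well known; see, for example, \cite{SSZ}. Block preconditioners for constrained problems are studied in \cite{HS,PST,HH}, and a robust preconditioner for limited observation is given in \cite{MNN}. Overlapping Schwarz methods for the fourth order formulation of state constraints are analyzed in \cite{BDS,Park}. Substructuring of the coupled system itself was developed by Heinkenschloss and Nguyen \cite{HN}.

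The BDDC method of Dohrmann \cite{Doh} was carried over to advection-diffusion equations in \cite{TL,TZ}. Liu and Zhang \cite{LZ1,LZ2} applied it to an HDG discretization of the unconstrained control problem. They proved GMRES bounds when the subdomain size $H$ is small enough in terms of $\beta$, and they proposed control and state constraints as a further direction. The related analysis in \cite{TZZ} also needs a small $H$. These works rest on a positive definite form of the system, which the active sets destroy. Antil, Kirk and Rakhimov \cite{AKR} have since constructed a BDDC preconditioner for the constrained problem. They observe that a richer coarse space reduces the sensitivity to the parameters, and they leave a GMRES convergence theory as an open problem.

This paper gives such a theory for a BDDC method with adaptive constraints, and estimates how rich the coarse space has to be. We work on a convex polygon with convex subdomains and HDG elements of degree $k\ge1$. Theorem~\ref{thm:main} shows that GMRES converges at a prescribed rate for all active sets, all $\beta$ and $\gamma$, and all $H$. It also bounds the number of primal constraints per edge.
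\begin{itemize}
\item For control constraints alone, or state constraints alone, the bound is $C(1+\log(H/h))^2$, whatever the values of $\beta$ and $\gamma$. Here the stabilization must be of order $1/h$ unless the mesh resolves the parameters; see Remark~\ref{rem:cases} for the precise scope.
\item For both kinds together, the bound is $C(1+(H/\ell)^{2/3})$ up to logarithms, where $\ell=(\beta/\gamma)^{1/4}$ and $\gamma\ge1$.
\end{itemize}
Theorem~\ref{thm:lower} shows that this difference is real. When the state constraint and the free controls occupy alternating thin stripes, the elliptic system transports many independent signals across the subdomains. No scaling or choice of constraints then avoids a coarse space of polynomial size. For the averaged discretization described in Section~\ref{sec:hdg}, the exponent $2/3$ is attained.

The upper bounds have three ingredients. First, deluxe scaling \cite{DW} leaves an error that involves only the coupling between different edges of a subdomain. We remove its dominant part by primal constraints, and control the rest by an energy identity that holds for all active sets. Second, we prove a Caccioppoli inequality for the cost functional. With one kind of constraint its constant does not depend on the parameters. Third, a determinant argument converts this inequality into a bound on the number of constraints.

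Several ideas are borrowed. Adaptive primal constraints are well developed for positive definite problems \cite{MS,PD} and have been used for advection-diffusion \cite{PSWZ}. The passage from Caccioppoli inequalities to low rank blocks is due to Bebendorf and Hackbusch \cite{BH}, with a discrete version in \cite{FMP}. The determinant argument comes from the counting of harmonic functions \cite{CM,Li,LW}. Measuring one variable in $L^2$ and the other in $H^2$ follows \cite{MNN}, and our duality step is of the type used in \cite{TL,TZ}.

Section~\ref{sec:hdg} describes the discrete problem and Section~\ref{sec:bddc} the algorithm. Section~\ref{sec:norms} collects norms and scalar estimates. The two theorems are stated in Section~\ref{sec:conv}, where the first is derived from lemmas proved in Section~\ref{sec:proofs}. The lower bounds are proved in Section~\ref{sec:examples}, and Section~\ref{sec:conclude} lists what remains open.

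\section{Problem setting and HDG discretizations}\label{sec:hdg}

Let $\Omega\subset\mathbb R^2$ be a convex polygon and let $\bz\in[W^{1,\infty}(\Omega)]^2$ satisfy $\nabla\cdot\bz=0$. The problem is to minimize
\[
\tfrac12\|y-y_d\|^2+\tfrac\beta2\|u\|^2+\tfrac\gamma2\|(y-y_b)_+\|^2
\]
subject to $-\Delta y+\bz\cdot\nabla y=u$, $y\in H^1_0(\Omega)$ and $u_a\le u\le u_b$. Unmarked norms and inner products of functions are those of $L^2$. A Newton step has the form
\begin{equation}\label{newton}
-\Delta y+\bz\cdot\nabla y-\sigma p=f,\qquad -\Delta p-\bz\cdot\nabla p+\rho y=g,\qquad y,p\in H^1_0(\Omega),
\end{equation}
with $\rho=1+\gamma\chi_{\mathcal S}$ and $\sigma=\beta^{-1}\chi_{\mathcal I}$. The state constraint is active on $\mathcal S$, and the control constraint is inactive on $\mathcal I$. Rescaling $p$ replaces $(\rho,\sigma)$ by $(\rho/t,t\sigma)$ for any $t>0$.

\subsection{HDG formulation}
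Let $\mathcal T_h$ be a shape-regular, quasi-uniform triangulation with maximal diameter $h\le1$, and fix $k\ge1$. Let $W$ be the space of piecewise polynomials of degree $k$. Let $\Lambda$ be the space of traces that are polynomials of degree $k$ on each mesh edge and vanish on $\partial\Omega$. On an element $K$, define $\nabla_h(v,\lambda)\in[P^k(K)]^2$ by
\[
(\nabla_h(v,\lambda),\mathbf r)_K=-(v,\nabla\cdot\mathbf r)_K+\la\lambda,\mathbf r\cdot\bn\ra_{\partial K}\qquad\forall\,\mathbf r\in[P^k(K)]^2,
\]
and put
\begin{align*}
b_K((v,\lambda),(z,s))={}&(\nabla_h(v,\lambda),\nabla_h(z,s))_K+\la(\tau_1-\tfrac12\bz\cdot\bn)(v-\lambda),z-s\ra_{\partial K}\\
&+\tfrac12\big[(\bz\cdot\nabla v,z)_K-(v,\bz\cdot\nabla z)_K+\la\bz\cdot\bn\,\lambda,z\ra_{\partial K}-\la\bz\cdot\bn\,v,s\ra_{\partial K}\big].
\end{align*}
The second line is skew-symmetric. With $b=\sum_Kb_K$, we seek $(y,\lambda),(p,\mu)\in W\times\Lambda$ such that
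\begin{equation}\label{hdg}
b((y,\lambda),(z,t))-(\sigma p,z)=(f,z),\qquad b((v,s),(p,\mu))+(\rho y,v)=(g,v)
\end{equation}
for all $(z,t),(v,s)\in W\times\Lambda$. For constant $\rho$ and $\sigma$ this is the scheme of \cite{LZ2} with the fluxes eliminated. The Robin terms used there are included in $b_K$ and cancel on assembly.

\begin{assumption}\label{as:tau}
For some $\tau\in[1,1/h]$ we have $c\tau\le\tau_1-\frac12\bz\cdot\bn\le C\tau$ on every $\partial K$.
\end{assumption}

From now on, $\rho$ and $\sigma$ are any symmetric positive semidefinite operators on $W$ that map each $P^k(K)$ into itself. We write $\|p\|_\sigma^2=(\sigma p,p)$, and similarly for $\rho$. We have two realizations of $\chi_{\mathcal S}$ and $\chi_{\mathcal I}$ in mind.
\begin{itemize}
\item \emph{Pointwise weights} multiply by the characteristic function of a measurable set and project onto $W$. They come from the variational discretization, in which the control is obtained from $p$ by pointwise projection.
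\item \emph{Averaged weights} take the mean value on each element of a given set of elements, and give zero elsewhere. They come from piecewise constant controls and from constraints on the element means of the state.
\end{itemize}

\subsection{Static condensation}
On each element define $U_1\lambda,U_2\mu,Gf\in P^k(K)$ by
\[
b_K((U_1\lambda,\lambda),(z,0))=0,\quad b_K((z,0),(U_2\mu,\mu))=0,\quad b_K((Gf,0),(z,0))=(f,z)_K
\]
for all $z\in P^k(K)$. These problems are solvable by Lemma~\ref{lem:element}. Let
\[
a_K(\lambda,\mu)=b_K((U_1\lambda,\lambda),(U_2\mu,\mu)),\qquad a=\textstyle\sum_Ka_K .
\]
Either one of $U_1\lambda$ and $U_2\mu$ may be replaced here by any element of $P^k(K)$.

With a pair of traces $\bl=(\lambda,\mu)$ we associate the solution $(y,p)$ of the element equations without data,
\begin{equation}\label{local}
y=U_1\lambda+G\sigma p,\qquad p=U_2\mu-G^*\rho y .
\end{equation}
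The terms containing $G$ cancel in the \emph{local cost}
\begin{equation}\label{cost}
e_K:=(\rho y,y)_K+(\sigma p,p)_K=(\rho y,U_1\lambda)_K+(\sigma p,U_2\mu)_K .
\end{equation}
Thus $\bl=0$ forces $\rho y=\sigma p=0$ and then $y=p=0$, so \eqref{local} is uniquely solvable. We write $e(D)=\sum_{K\in D}e_K$ for a set $D$ of elements. By the definitions,
\begin{equation}\label{traceeq}
\begin{aligned}
b_K((y,\lambda),(0,t))&=a_K(\lambda,t)-(\sigma p,U_2t)_K,\\
b_K((0,s),(p,\mu))&=a_K(s,\mu)+(\rho y,U_1s)_K .
\end{aligned}
\end{equation}
The condensed system therefore has the bilinear form
\[
\cA(\bl,(s,t))=a(s,\mu)+(\rho y,U_1s)+a(\lambda,t)-(\sigma p,U_2t).
\]
It is symmetric, because the sum of the two equations in \eqref{hdg} is symmetric.

\begin{lemma}\label{lem:energy}
Let $X$ be a space of traces, not necessarily single valued, on which $a$ is positive definite. For each functional $F$ on $X^2$ there is a unique $\bl\in X^2$ with $\cA(\bl,\cdot)=F$. If $\bl_0=(\lambda_0,\mu_0)$ is the solution for $\rho=\sigma=0$, then
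\begin{equation}\label{energy}
\textstyle\sum_Ke_K=(\rho y,U_1\lambda_0)+(\sigma p,U_2\mu_0).
\end{equation}
\end{lemma}

\begin{proof}
We have $a(\lambda-\lambda_0,t)=(\sigma p,U_2t)$ and $a(s,\mu-\mu_0)=-(\rho y,U_1s)$. Take $t=\mu-\mu_0$ and $s=\lambda-\lambda_0$, subtract, and use \eqref{cost}. This gives \eqref{energy}. If $F=0$, it follows that $\rho y=\sigma p=0$, and hence $\bl=0$.
\end{proof}

\section{The BDDC algorithm}\label{sec:bddc}

\subsection{Domain decomposition and the interface problem}
The subdomains $\Omega_i$ are the triangles or convex quadrilaterals of a conforming, shape-regular, quasi-uniform mesh of size $H\ge h$. Each is a union of elements of $\mathcal T_h$. Let $\Gamma_i=\partial\Omega_i\setminus\partial\Omega$ and $\Gamma=\bigcup_i\Gamma_i$. For the edge $E$ shared by $\Omega_i$ and $\Omega_j$, put
\[
\Omega_E=\Omega_i\cup\Omega_j,\qquad \Gamma_E=\Gamma_i\cup\Gamma_j,\qquad [\mathbf v]=\mathbf v_i-\mathbf v_j\ \text{ on }E .
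\]
On a part $\Gamma'$ of the interface we use the inner product $(\cdot,\cdot)_{\Gamma'}=h\la\cdot,\cdot\ra_{\Gamma'}$ and its norm $\|\cdot\|_{\Gamma'}$. Transposes and singular values refer to this inner product.

Let $\Lambda^{(i)}$ be the restriction of $\Lambda$ to $\overline\Omega_i$, and let $\Lambda^{(i)}_0$ be its subspace of traces vanishing on $\partial\Omega_i$. Eliminating $(\Lambda_0^{(i)})^2$ from the part of $\cA$ that belongs to $\Omega_i$ gives a symmetric Schur complement $\mathbf S_i$ on $\Gamma_i$. Assembly yields the interface problem
\begin{equation}\label{interface}
\widehat{\mathbf S}\bl_\Gamma=\mathbf g_\Gamma .
\end{equation}

\subsection{The BDDC preconditioner}
Let $\mathbf S_i^E$ be the diagonal block of $\mathbf S_i$ on $E$. It couples the state and the adjoint state. The deluxe scaling and the average operator are
\[
\mathbf D_i=(\mathbf S_i^E+\mathbf S_j^E)^{-1}\mathbf S_i^E,\qquad \mathbf E_D\mathbf v=\mathbf D_i\mathbf v_i+\mathbf D_j\mathbf v_j\quad\text{on }E.
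\]
For a pair of traces $\mathbf v$ on $\Gamma_E$, define
\begin{equation}\label{NE}
\mathbf N_E\mathbf v=\mathbf D_j^T(\mathbf S_i\mathbf v)|_E-\mathbf D_i^T(\mathbf S_j\mathbf v)|_E .
\end{equation}
Since $\mathbf D_j^T\mathbf S_i^E=\mathbf D_i^T\mathbf S_j^E$, only off-diagonal blocks of $\mathbf S_i$ and $\mathbf S_j$ contribute to $\mathbf N_E$.

\begin{definition}\label{def:primal}
Given $\varepsilon>0$, let $C_E$ be the space of scalar traces on $E$ spanned by
\begin{enumerate}
\item the constant function;
\item both components of $\mathbf N_E\bm\pi$, for all pairs $\bm\pi$ of affine functions;
\item both components of each left singular vector of $\mathbf N_E$ whose singular value exceeds $\varepsilon H^{-2}$.
\end{enumerate}
The partially assembled space $\widetilde\Lambda$ consists of the $s\in\prod_i\Lambda^{(i)}$ with $[s]\perp C_E$ on every $E$. It is used for both variables, so $E$ carries $m_E=2\dim C_E$ primal constraints.
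\end{definition}

Let $\widetilde{\mathbf S}$ be the partial assembly of the $\mathbf S_i$ on the interface values of $\widetilde\Lambda^2$. The preconditioner and the preconditioned operator are
\[
\mathbf P^{-1}=\mathbf E_D\widetilde{\mathbf S}^{-1}\mathbf E_D^T,\qquad \mathbf T=\mathbf P^{-1}\widehat{\mathbf S}.
\]
All inverses in this section exist by Lemma~\ref{lem:energy}, since $a$ is positive definite on the spaces involved by Lemmas~\ref{lem:element} and~\ref{lem:poincare}.

\section{Norms and scalar estimates}\label{sec:norms}

We write $A\lesssim B$ if $A\le CB$ with a constant that depends only on $\Omega$, $\bz$, $k$, the regularity of the two meshes and the constants in our assumptions.

\subsection{Norms}
Let $m_K\lambda$ be the mean of $\lambda$ over $\partial K$, and put
\[
\|\lambda\|_{h,K}^2=h\|\lambda\|^2_{L^2(\partial K)},\qquad \tn{\lambda}_K=h^{-1}\|\lambda-m_K\lambda\|_{h,K}.
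\]
For a set of elements, and for pairs, the squares are summed. The set is omitted when it is the whole domain of the function. With minima taken over affine functions, let
\begin{align*}
\|\lambda\|_{2,H}^2&=\|\lambda\|_h^2+H^{-4}\sum_E\min_\pi\|\lambda-\pi\|_{h,\Omega_E}^2,\qquad\lambda\in\widetilde\Lambda,\\
\|\bl_\Gamma\|_*^2&=\|\bl_\Gamma\|_\Gamma^2+H^{-4}\sum_E\min_{\bm\pi}\|\bl_\Gamma-\bm\pi\|_{\Gamma_E}^2 .
\end{align*}
These are Hilbert norms of $H^2$ type on the scale $H$. Clearly
\begin{equation}\label{jump}
\|[\lambda]\|_\Gamma\lesssim H^2\|\lambda\|_{2,H}.
\end{equation}

We need the same construction on other scales. Take a grid of squares of side $w$, where $h\le w\le\operatorname{diam}\Omega$. A \emph{cell} $q$ is the nonempty set of elements of $\Omega_i$ whose barycenters lie in one half-open square. It lies within distance $2w$ of the center of that square. Define
\[
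\osc_q(\lambda)^2=\min_\pi\big(w^{-4}\|\lambda-\pi\|_{h,q}^2+w^{-2}\tn{\lambda-\pi}_q^2\big).
\]

\subsection{Estimates for the advection-diffusion operator}
The next four lemmas do not involve $\rho$ or $\sigma$. Transposing $b_K$ reverses the sign of $\bz$ in its skew-symmetric part and exchanges $U_1$ and $U_2$. The lemmas therefore apply to the transposed forms as well. The first is close to estimates in \cite{CDGT,TZ}; we prove it for the whole range of $\tau$.

\begin{lemma}\label{lem:element}
For $v,z\in P^k(K)$, traces $\lambda,s$ on $\partial K$, affine $\pi$ and $j=1,2$,
\begin{gather}
|b_K((v,\lambda),(z,s))|\lesssim h^{-2}(\|v\|_K+\|\lambda\|_{h,K})(\|z\|_K+\|s\|_{h,K}),\label{bbound}\\
b_K((0,s),(0,s))\gtrsim h^{-2}\|s\|^2_{h,K},\qquad b_K((v,0),(v,0))\gtrsim\tau h^{-1}\|v\|_K^2,\label{bcoer}\\
\|G\|\lesssim h/\tau,\qquad\|U_j\lambda\|_K\lesssim\|\lambda\|_{h,K},\qquad\|U_j\lambda-m_K\lambda\|_K\lesssim h\tn{\lambda}_K,\label{Ubound}\\
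a_K(\lambda,\lambda)\gtrsim\tn{\lambda}_K^2,\qquad|a_K(\lambda,s)|\lesssim(\tn{\lambda}_K+\|\lambda\|_{h,K})(\tn{s}_K+\|s\|_{h,K}),\label{abound}\\
a_K(\pi,s)=(\bz\cdot\nabla\pi,U_2s)_K+\la(\nabla\pi-\tfrac12\bz\pi)\cdot\bn,s\ra_{\partial K}.\label{affine}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:poincare}
For $s\in\Lambda^{(i)}$ there are a continuous piecewise linear function $Js$ and a constant $\bar s_i$ with
\[
\|\nabla Js\|+h^{-1}\|s-Js\|_h+H^{-1}\|s-\bar s_i\|_h+H^{-1/2}\|s-\bar s_i\|_{L^2(\partial\Omega_i)}\lesssim\tn{s}.
\]
In particular $\|s\|_h\lesssim H\tn{s}$ if $s$ has mean zero on an edge of $\Omega_i$. For $s\in\widetilde\Lambda$ we have $\|s\|_h\lesssim\tn{s}$.
\end{lemma}

\begin{lemma}\label{lem:reg}
Let $\lambda\in X$ satisfy $|a(\lambda,s)|\le B\|s\|_h$ for all $s\in X$.
\begin{enumerate}
\item[(i)] If $X=\widetilde\Lambda$, then $\|\lambda\|_{2,H}\lesssim B$.
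\item[(ii)] If $X=\Lambda_0^{(i)}$, then $H^{-4}\|\lambda\|_h^2+\sum_q\osc_q(\lambda)^2\lesssim B^2$.
\end{enumerate}
\end{lemma}

Let $P$ be the $L^2$ projection onto $P^k$ on each mesh edge, and write $\eta\cdot\lambda=P(\eta\lambda)$.

\begin{lemma}\label{lem:comm}
Let $\eta\in C^2(\overline\Omega_i)$ satisfy $|\nabla\eta|\lesssim w^{-1}$ and $|\nabla^2\eta|\lesssim w^{-2}$, and let $\eta$ be constant on each element outside a set $\Sigma$ of elements. Put $N_\Sigma(\lambda)^2=w^{-4}\|\lambda\|_{h,\Sigma}^2+w^{-2}\tn{\lambda}_\Sigma^2$. If $\lambda,s\in\Lambda^{(i)}$ and $\lambda s\nabla\eta=0$ on $\partial\Omega_i$, then
\[
|a(\eta\cdot\lambda,s)-a(\lambda,\eta\cdot s)|\lesssim\min\{N_\Sigma(\lambda)\|s\|_{h,\Sigma},\ N_\Sigma(s)\|\lambda\|_{h,\Sigma}\}.
\]
\end{lemma}

\section{The convergence rate and the size of the coarse space}\label{sec:conv}

\begin{assumption}\label{as:weights}
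One of the following holds.
\begin{enumerate}
\item[(A)] We have $\rho=h^{-2}I$, $\tau\gtrsim\min\{h^{-1},\|\sigma\|^{1/2}\}$, and
\begin{equation}\label{lattice}
(\sigma v,v)_K\le\|v\|^2_{L^\infty(K)}(\sigma1,1)_K\qquad\forall\,v\in P^k(K),\ K\in\mathcal T_h .
\end{equation}
In this case we set $\ell=h$.
\item[(B)] We have $\|\rho\|,\|\sigma\|\le2\ell^{-2}$ for some $\ell>0$.
\end{enumerate}
In both cases we put $\Theta=H/\min\{h,\ell\}$.
\end{assumption}

\begin{remark}\label{rem:cases}
Every system \eqref{hdg} can be scaled to satisfy (B). For the weights in \eqref{newton} with $\gamma\ge1$, take
\begin{equation}\label{scaled}
\ell=(\beta/\gamma)^{1/4},\qquad\rho=\ell^{-2}(\chi_{\mathcal S}+\gamma^{-1}),\qquad\sigma=\ell^{-2}\chi_{\mathcal I}.
\end{equation}
Condition \eqref{lattice} holds for pointwise and averaged weights, and for sums of them.

With control constraints alone, scaling gives $\rho=h^{-2}I$ and $\|\sigma\|\le h^2/\beta$. So (A) holds for every $\beta>0$ if $\tau=1/h$. For the bounded stabilization of \cite{LZ2}, it holds when $h\beta^{-1/2}\lesssim1$.

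With state constraints alone and $\sigma=\beta^{-1}I$, the substitution $(y,p)\mapsto(p,-y)$ exchanges the weights and transposes $b$. The same conclusions then hold with $\beta/(1+\gamma)$ in place of $\beta$.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:tau} and~\ref{as:weights} hold. There is a constant $c_*>0$ with the following property. Let $0<\kappa\le\frac12$, and take $\varepsilon=c_*\kappa\Theta^{-10}$ in Definition~\ref{def:primal}. Then
\begin{equation}\label{contraction}
\|(\mathbf I-\mathbf T)\bl_\Gamma\|_*\le\kappa\|\bl_\Gamma\|_*\qquad\text{for all }\bl_\Gamma .
\end{equation}
With $\cL=\log(2\Theta/\kappa)$, the number of primal constraints on each edge satisfies
\begin{equation}\label{count}
m_E\lesssim\begin{cases}(1+\log(H/h))\,\cL&\text{in case (A)},\\[2pt]
(1+\log(H/h))\,\cL+(H/\ell)^{2/3}\cL^{1/3}&\text{in case (B)}.\end{cases}
\end{equation}
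The constants do not depend on $\rho$, $\sigma$, $\ell$, $\tau$, $\kappa$, $H$ or $h$.
\end{theorem}

By \eqref{contraction}, the preconditioned GMRES residuals satisfy $\|\mathbf r_n\|_*\le\kappa^n\|\mathbf r_0\|_*$ when $\|\cdot\|_*$ is minimized. When the $L^2$ norm on $\Gamma$ is minimized, they satisfy $\|\mathbf r_n\|_\Gamma\lesssim H^{-2}\kappa^n\|\mathbf r_0\|_\Gamma$.

The lower bounds concern a larger class of methods. Call an interface operator \emph{local} if it couples only edges of a common subdomain. A \emph{two-level preconditioner with $m$ coarse functions per edge} is a sum $\mathbf P_{\rm loc}+\mathbf P_0$ in which $\mathbf P_{\rm loc}$ is local and the range of $\mathbf P_0$ is spanned by at most $m$ functions for each edge $E$, supported on $\Gamma_E$. Every BDDC preconditioner with at most $m$ primal constraints per edge and solvable subdomain problems has this form, whatever its edge scalings, constraints and Robin terms.

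The data are measured in the norm dual to the cost,
\[
\|(f,g)\|_-^2=\sup_{z\in W}\frac{(f,z)^2}{\|z\|_\sigma^2}+\sup_{v\in W}\frac{(g,v)^2}{\|v\|_\rho^2},
\]
with $0/0=0$. Testing \eqref{hdg} with its solution gives $\|y\|_\rho^2+\|p\|_\sigma^2=(g,y)-(f,p)$, so that
\begin{equation}\label{apriori}
\|p\|_\sigma\le\|(f,g)\|_- .
\end{equation}
Note that $\|p\|_\sigma$ is a multiple of the $L^2$ norm of the control on $\mathcal I$.

\begin{theorem}\label{thm:lower}
Let $\Omega=(0,1)^2$ be divided into squares of side $H$. Let $\bz=0$, and let the weights be given by \eqref{scaled} with $\beta=1$. There are constants $c_0,\alpha>0$, depending only on $k$, such that the following holds for each integer $n\ge1$ with $nH\le c_0$. Consider either of two settings.
\begin{enumerate}
\item[(a)] The weights are pointwise, $\ell\le c_0H$, $h$ is small enough in terms of $\ell$, $H$ and $n$, and
\[m\le c_0\,n^{-5/2}(H/\ell)^{1/2}.\]
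\item[(b)] The weights are averaged, $\mathcal T_h$ consists of squares of side $h\le c_0H$ cut by both diagonals, $\tau_1=1/h$, $\ell^2=\alpha h^3/(nH)$, and
\[m\le c_0\,n^{-7/3}(H/\ell)^{2/3}.\]
\end{enumerate}
Then there are sets $\mathcal S$ and $\mathcal I$ such that every two-level preconditioner with $m$ coarse functions per edge admits data with $0<\|(f,g)\|_-<\infty$ and
\[
\|p-p_n\|_\sigma\ge c_0\|(f,g)\|_-\ge c_0\|p\|_\sigma .
\]
Here $p_n$ is recovered by subdomain solves from any vector in the $n$-th Krylov space of the preconditioned system \eqref{interface}, with zero initial guess.
\end{theorem}

\subsection{Stability and the contraction estimate}
Functionals on trace spaces are measured in the norm dual to $\|\cdot\|_h$.

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{as:weights}, the solution of \eqref{local} satisfies
\begin{equation}\label{elstab}
\|\rho y\|_K+\|\sigma p\|_K\lesssim\ell^{-2}\|\bl\|_{h,K},\qquad e_K\lesssim\ell^{-2}\|\bl\|^2_{h,K}.
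\end{equation}
In the situation of Lemma~\ref{lem:energy},
\begin{equation}\label{glstab}
\|\rho y\|+\|\sigma p\|\lesssim\ell^{-2}\|\bl_0\|_h+\|F\| .
\end{equation}
\end{lemma}

By \eqref{abound} and \eqref{elstab}, the element contributions to $\cA$ have norm $O(\Theta^2H^{-2})$. For the Dirichlet problems on $\Omega_i$ and on $\Omega_E$, Lemma~\ref{lem:poincare} shows that the inverse of $a$ has norm $O(H^2)$. By \eqref{glstab}, the inverse of $\cA$ then has norm $O(\Theta^2H^2)$. The operator $(\mathbf S_i^E+\mathbf S_j^E)^{-1}$ is a block of this inverse on $\Omega_E$. If $\mathcal H_i$ extends data on $\Gamma_i$ to a solution of the homogeneous equations in $\Omega_i$, we obtain
\begin{equation}\label{crude}
\|\mathcal H_i\|\lesssim\Theta^4,\qquad\|\mathbf S_i\|\lesssim\Theta^6H^{-2},\qquad\|\mathbf D_i\|\lesssim\Theta^8 .
\end{equation}

\begin{proof}[Proof of \eqref{contraction}]
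Let $\mathbf z=\bl_\Gamma-\widetilde{\mathbf S}^{-1}\mathbf E_D^T\widehat{\mathbf S}\bl_\Gamma$, so that $(\mathbf I-\mathbf T)\bl_\Gamma=\mathbf E_D\mathbf z$. Extend $\mathbf z$ into the subdomains by the $\mathcal H_i$. On $E$ we have $\mathbf v_i-\mathbf E_D\mathbf v=\mathbf D_j[\mathbf v]$ and $\mathbf v_j-\mathbf E_D\mathbf v=-\mathbf D_i[\mathbf v]$. Hence, for $\mathbf v\in\widetilde\Lambda^2$,
\[
\cA(\mathbf z,\mathbf v)=\sum_i(\mathbf S_i\bl_\Gamma,\mathbf v_i-\mathbf E_D\mathbf v)_{\Gamma_i}=\sum_E(\mathbf N_E\bl_\Gamma,[\mathbf v])_E=:F(\mathbf v).
\]
The jump $[\mathbf v]$ is orthogonal to each $\mathbf N_E\bm\pi$ and to the selected singular vectors. With $B=\varepsilon\|\bl_\Gamma\|_*$, this gives
\[
|F(\mathbf v)|\le B\|[\mathbf v]\|_\Gamma,\qquad\|F\|\lesssim B .
\]

We now gain a factor $H^2$ by duality. Let $\mathbf z_0=(\lambda_0,\mu_0)$ be the solution for the same $F$ and zero weights. Let $\phi\in\widetilde\Lambda$ solve $a(s,\phi)=(s,\lambda_0)_h$ for all $s\in\widetilde\Lambda$. By \eqref{jump} and Lemma~\ref{lem:reg}(i),
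\[
\|\lambda_0\|_h^2=a(\lambda_0,\phi)=F(0,\phi)\le B\|[\phi]\|_\Gamma\lesssim BH^2\|\lambda_0\|_h .
\]
The same argument applies to $\mu_0$, so $\|\mathbf z_0\|_h\lesssim H^2B$.

By \eqref{glstab}, the two components of $\mathbf z$ solve scalar problems with right-hand sides of norm $O(\Theta^2B)$. Lemma~\ref{lem:reg}(i) gives $\|\mathbf z\|_{2,H}\lesssim\Theta^2B$. Finally, $\mathbf E_D\mathbf z$ differs from $\mathbf z_i$ by $\mathbf D_j[\mathbf z]$ on each edge. By \eqref{crude} and \eqref{jump},
\[
\|\mathbf E_D\mathbf z\|_*\lesssim\|\mathbf z\|_{2,H}+\Theta^8H^{-2}\|[\mathbf z]\|_\Gamma\lesssim\Theta^{10}\varepsilon\|\bl_\Gamma\|_* .
\]
This proves \eqref{contraction} for a small enough $c_*$.
\end{proof}

\subsection{The number of primal constraints}
Let $E$ be an edge of $\Omega_i$. Let $x_0\in E$ and $r>0$ satisfy $B(x_0,4r)\cap\partial\Omega_i\subset E$, and let $B_r$ be the set of elements of $\Omega_i$ that meet the disc $B(x_0,r)$. Denote by $\mathcal V$ the space of $\bl\in(\Lambda^{(i)})^2$ that vanish on $E$ and satisfy $\cA(\bl,\cdot)=0$ on $(\Lambda_0^{(i)})^2$. The following Caccioppoli inequality is the central estimate.

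\begin{lemma}\label{lem:cacc}
Let $h\le w\le r/16$. Put $\Upsilon=1$ in case (A) and $\Upsilon=1+w^2/\ell^2$ in case (B). There are quadratic forms $Q_0\le Q_1\le\dots\le Q_{j_*}$ on $\mathcal V$, with $j_*\ge r/(16w)$, such that
\begin{equation}\label{ends}
Q_0(\bl)\ge\ell^2H^{-4}\|\bl\|^2_{h,B_r},\qquad Q_{j_*}(\bl)\lesssim\Theta^4\ell^2H^{-4}\|\bl\|^2_{h,\Omega_i}.
\end{equation}
For each $j<j_*$ there is a subspace of $\mathcal V$, of codimension at most $C_1r/w$, on which
\begin{equation}\label{cacc}
Q_j\lesssim\Upsilon\,(Q_{j+1}-Q_j).
\end{equation}
\end{lemma}

\begin{proof}[Proof of \eqref{count}]
Put $\delta=c\varepsilon\Theta^{-15}$ with a small constant $c$. With a large constant $C_2\ge16$, let
\[
n_r=C_2\cL\ \text{ in case (A)},\qquad n_r=C_2\big(\cL+(r/\ell)^{2/3}\cL^{1/3}\big)\ \text{ in case (B)}.
\]
Let $\mathbf B_i$ be the block of $\mathbf S_i$ with rows on $E$ and columns on $\Gamma_i\setminus E$. Consider its rows on the mesh edges that meet $B(x_0,r)$. We claim that they are within $C\Theta^6H^{-2}\delta$ of an operator of rank $O(n_r)$.

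If $r/n_r<h$, there are only $O(n_r)$ such rows. Otherwise apply Lemma~\ref{lem:cacc} with $w=r/n_r$. Consider the restriction map from $(\mathcal V,\|\cdot\|_{h,\Omega_i})$ to $B_r$. Let $\mathcal V_\delta$ be the span of its right singular vectors with singular value above $\delta$, and let $N=\dim\mathcal V_\delta$. On $\mathcal V_\delta$ the form $Q_0$ is definite and $Q_{j_*}\lesssim\Theta^4\delta^{-2}Q_0$. Taking determinants on $\mathcal V_\delta$, we get
\[
\log(\det Q_{j_*}/\det Q_0)\lesssim N\cL .
\]
Suppose that $N\ge2C_1n_r$. All eigenvalues of $Q_{j+1}$ relative to $Q_j$ are at least $1$. By \eqref{cacc} and the min-max principle, at least $N/2$ of them are at least $1+1/(C\Upsilon)$. Multiplying over $j$ gives
\[
\log(\det Q_{j_*}/\det Q_0)\gtrsim n_rN/\Upsilon .
\]
Thus $n_r\lesssim\Upsilon\cL$, where $\Upsilon=1$ or $\Upsilon=1+(r/\ell)^2n_r^{-2}$. This is false for large $C_2$, so $N<2C_1n_r$. The rows in question are the product of $\mathcal H_i$, the restriction map, and element contributions to $\cA$. The claim follows from the bounds on these factors.

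Apart from $O(1)$ mesh edges near its endpoints, $E$ is covered by such discs with dyadic radii between $ch$ and $CH$, using $O(1)$ discs of each radius. Hence $\mathbf B_i$ is within $C\Theta^7H^{-2}\delta$ of an operator of rank $O(1+\sum_rn_r)$, and so is $\mathbf B_j$. By \eqref{NE} and \eqref{crude}, $\mathbf N_E$ is within $C\Theta^{15}H^{-2}\delta\le\varepsilon H^{-2}$ of an operator whose rank is of the same order. This bounds the number of selected singular vectors. The sum over the dyadic radii gives \eqref{count}.
\end{proof}

\begin{remark}
The two theorems can be compared in the same norm. In case (B), \eqref{hdg}, the energy identity behind \eqref{apriori}, and Lemma~\ref{lem:reg}(i) give $\|\bl_\Gamma\|_*\lesssim\ell^{-1}\|(f,g)\|_-$ for the exact solution. By \eqref{contraction}, \eqref{elstab} and \eqref{crude}, the iterate $\mathbf P^{-1}\mathbf g_\Gamma$ then satisfies
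\[
\|p-p_1\|_\sigma\lesssim\kappa\,\Theta^6H^{-2}\|(f,g)\|_- .
\]
Fix $n$ and $H$ in setting (b), let $h\to0$, and take $\kappa=\Theta^{-7}$. The relative error of one step tends to zero with $O((H/\ell)^{2/3}\log^{1/3}(H/\ell))$ constraints per edge. With a small multiple of $(H/\ell)^{2/3}$ constraints, it stays bounded below after $n$ steps.
\end{remark}

\section{Proofs of the lemmas}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:element}}
Inverse and trace inequalities give \eqref{bbound}. They bound the skew-symmetric part of $b_K$ in the same way with $h^{-1}$ in place of $h^{-2}$, and the stabilization term with $\tau h^{-1}$.

Since $k\ge1$, there is $\mathbf r\in[P^k(K)]^2$ with $\mathbf r\cdot\bn=s$ and $\|\mathbf r\|_K\lesssim\|s\|_{h,K}$. Testing $\nabla_h(0,s)$ with it gives the first bound in \eqref{bcoer}. For $s=\lambda-m_K\lambda$ we may take $\mathbf r$ to be the curl of a polynomial of degree $k+1$. Then $\|\nabla_h(v,\lambda)\|_K\gtrsim\tn{\lambda}_K$ for every $v$, which gives the first bound in \eqref{abound}.

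Let $\Pi$ be the $L^2$ projection onto $P^{k-1}(K)$. The field $\nabla_h(v,0)$ depends only on $\Pi v$, and its norm is comparable to $h^{-1}\|\Pi v\|_K$. A polynomial in $P^k(K)$ that is orthogonal to $P^{k-1}(K)$ and vanishes on an edge is zero. By scaling, $\|v\|_K^2\lesssim\|\Pi v\|_K^2+h\|v\|^2_{L^2(\partial K)}$. As $\tau\le1/h$, the second bound in \eqref{bcoer} and the bound on $G$ follow.

Choose $v_0\in P^{k-1}(K)$ such that $\nabla_h(v_0,\lambda)$ is orthogonal to all $\nabla_h(z,0)$. Then $\|\nabla_h(v_0,0)\|_K\le\|\nabla_h(0,\lambda)\|_K$, so $\|v_0\|_K\lesssim\|\lambda\|_{h,K}$. Since $\tau\ge1$,
\[
|b_K((U_1\lambda-v_0,0),(z,0))|=|b_K((v_0,\lambda),(z,0))|\lesssim\tau h^{-1}\|\lambda\|_{h,K}\|z\|_K .
\]
By \eqref{bcoer}, $\|U_1\lambda\|_K\lesssim\|\lambda\|_{h,K}$. The proof for $U_2$ is the same.

For affine $\pi$ we have $\nabla_h(\pi,\pi)=\nabla\pi$, and integration by parts gives
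\[
b_K((\pi,\pi),(z,s))=(\bz\cdot\nabla\pi,z)_K+\la(\nabla\pi-\tfrac12\bz\pi)\cdot\bn,s\ra_{\partial K}.
\]
Taking $z=U_2s$ proves \eqref{affine}. Taking $\pi=1$ and $s=0$ shows that $U_1$ preserves constants, and so does $U_2$ by transposition. This completes \eqref{Ubound}.

For the second bound in \eqref{abound}, write $a_K(\lambda,s)=b_K((U_1\lambda,\lambda),(U_1s,s))$ and split off the means of $\lambda$ and $s$. The symmetric part of $b_K$ vanishes when one argument is constant, and the skew-symmetric part vanishes when both are. The bounds at the start of this proof apply to the remaining terms.\qed

\subsection{Proof of Lemma~\ref{lem:poincare}}
At each vertex let $Js$ be the average of $m_Ks$ over the adjacent elements of $\Omega_i$. Elements with a common edge satisfy $|m_Ks-m_{K'}s|\lesssim\tn{s}_K+\tn{s}_{K'}$, which bounds the first two terms. Let $\bar s_i$ be the mean of $Js$. The Poincar\'e and trace inequalities for $Js$ bound the other two terms.

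For $s\in\widetilde\Lambda$ the edge averages are continuous, so $|\bar s_i-\bar s_j|\lesssim\tn{s}_{\Omega_E}$. Also $|\bar s_i|\lesssim\tn{s}_{\Omega_i}$ if $\Omega_i$ has an edge on $\partial\Omega$. By the Friedrichs inequality of \cite{Bre}, the $L^2$ norm of a piecewise constant function on a shape-regular planar mesh is bounded by the Euclidean norm of its jumps and boundary values. Hence $\|s\|_h\lesssim\tn{s}$.\qed

\subsection{Proof of Lemma~\ref{lem:reg}}
Let $(D,h_*)=(\Omega,H)$ in (i) and $(D,h_*)=(\Omega_i,h)$ in (ii). Write $a(\lambda,s)=(\nu,s)_h$ with $\|\nu\|_h\le B$. Let $f$ be piecewise constant with $(f,1)_K=h\la\nu,1\ra_{\partial K}$. By \eqref{Ubound},
\[
\|f\|\lesssim B,\qquad|a(\lambda,s)-(f,U_2s)|\lesssim hB\tn{s}.
\]
Let $\varphi\in H^1_0(D)$ solve $L\varphi:=-\Delta\varphi+\bz\cdot\nabla\varphi=f$. On a convex domain, $\varphi\in H^2(D)$ and $|\varphi|_{H^2}\le\|\Delta\varphi\|$ \cite{Gri}. Therefore $\|\varphi\|_{H^2(D)}\lesssim\|f\|$. Put
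\[
r_K(\varphi,s)=a_K(P\varphi,s)-(L\varphi,U_2s)_K-\la(\nabla\varphi-\tfrac12\bz\varphi)\cdot\bn,s\ra_{\partial K}.
\]
By \eqref{affine} we may replace $\varphi$ here by $\tilde\varphi=\varphi-\pi$, where $\|\tilde\varphi\|_K+h\|\nabla\tilde\varphi\|_K\lesssim h^2|\varphi|_{H^2(K)}$. We bound the first term by \eqref{abound}, using
\begin{equation}\label{Pbound}
\|Pv\|_{h,K}\lesssim\|v\|_K+h\|\nabla v\|_K,\qquad\tn{Pv}_K\lesssim\|\nabla v\|_K .
\end{equation}
For $s-m_Ks$, the other two terms are bounded by \eqref{Ubound} and the trace inequality. For the constant $m_Ks$, they add up to $-\frac12(\bz\cdot\nabla\tilde\varphi,m_Ks)_K$. Thus
\[
|r_K(\varphi,s)|\lesssim h|\varphi|_{H^2(K)}(\tn{s}_K+\|s\|_{h,K}).
\]

The field $\mathbf q=\nabla\varphi-\frac12\bz\varphi$ lies in $H^1$. In (ii) the terms $\la\mathbf q\cdot\bn,s\ra_{\partial K}$ sum to zero. In (i) they sum to $\sum_E\la\mathbf q\cdot\bn_i,[s]\ra_E$. Since $[s]$ has mean zero on $E$, we may subtract a constant from $\mathbf q$ there. Lemma~\ref{lem:poincare} then bounds the sum by $CHB\tn{s}$. In both cases $|a(\lambda-P\varphi,s)|\lesssim h_*B\tn{s}$ for $s\in X$, and hence
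\begin{equation}\label{strang}
\tn{\lambda-P\varphi}\lesssim h_*B .
\end{equation}

It remains to estimate $P\varphi$ and $\lambda-P\varphi$ separately. Each $\Omega_E$, and each cell, lies in the intersection of $D$ with a disc of radius $CH$ or $2w$, respectively. These intersections are convex and have bounded overlap. The Poincar\'e constant of a convex set is at most its diameter. Applying this twice, with \eqref{Pbound}, gives the asserted bounds for $P\varphi$.

For $\lambda-P\varphi$ we take $\pi$ constant. In (i), Lemma~\ref{lem:poincare} gives $\|\lambda-P\varphi\|_{2,H}\lesssim H^{-1}\tn{\lambda-P\varphi}$. In (ii), the Poincar\'e inequality for $J(\lambda-P\varphi)$ gives $\sum_q\osc_q(\lambda-P\varphi)^2\lesssim w^{-2}\tn{\lambda-P\varphi}^2$. Now use \eqref{strang}. The bound $\|\lambda\|_h\lesssim H^2B$ in (ii) follows from \eqref{abound} and Lemma~\ref{lem:poincare}.\qed

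\begin{remark}\label{rem:conv}
Take $X=\Lambda$ and any $f\in L^2(\Omega)$. The same consistency estimate and \eqref{Ubound} show that the scalar HDG solution $U_1\lambda+Gf$ differs from $\varphi$ by $O(h\|f\|)$ in $L^2$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:comm}}
By transposition it suffices to prove the first bound. Let $x_K$ be the barycenter of $K$, and put $\eta_K=\eta(x_K)$ and $\tilde\eta=\eta-\eta_K$. Only elements of $\Sigma$ contribute, each with $a_K(\tilde\eta\cdot\lambda,s)-a_K(\lambda,\tilde\eta\cdot s)$.

Call a term \emph{harmless} if it is bounded by $C(w^{-1}\tn{\lambda}_K+w^{-2}\|\lambda\|_{h,K})\|s\|_{h,K}$. Since $|\tilde\eta|\lesssim h/w$, the term $a_K(\lambda,\tilde\eta\cdot s)$ is harmless by \eqref{abound}. With $\pi_K=\nabla\eta(x_K)\cdot(x-x_K)$ we have
\[
\|\tilde\eta\cdot\lambda-(m_K\lambda)\pi_K\|_{h,K}\lesssim h^2(w^{-1}\tn{\lambda}_K+w^{-2}\|\lambda\|_{h,K}).
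\]
So $a_K(\tilde\eta\cdot\lambda,s)$ equals $(m_K\lambda)a_K(\pi_K,s)$ up to a harmless term. By \eqref{affine}, this in turn equals $\la(m_K\lambda)\nabla\eta(x_K)\cdot\bn,s\ra_{\partial K}$ up to a harmless term. Replacing $(m_K\lambda)\nabla\eta(x_K)$ by $\lambda\nabla\eta$ is harmless as well. Finally, $\sum_K\la\lambda\nabla\eta\cdot\bn,s\ra_{\partial K}=0$, because $\lambda s\nabla\eta$ is single valued and vanishes on $\partial\Omega_i$.\qed

\subsection{Proof of Lemma~\ref{lem:stab}}
Put $Z_K=\|\rho y\|_K+\|\sigma p\|_K$. In case (B) we have $Z_K\lesssim\ell^{-1}e_K^{1/2}$. In case (A), the equation $(\sigma p,z)_K=b_K((y,\lambda),(z,0))$ and \eqref{bbound} give
\begin{equation}\label{sigmap}
Z_K\lesssim h^{-2}(\|y\|_K+\|\lambda\|_{h,K})\le h^{-1}e_K^{1/2}+h^{-2}\|\lambda\|_{h,K}.
\end{equation}
By \eqref{cost}, $e_K\lesssim Z_K\|\bl\|_{h,K}$. Young's inequality now gives \eqref{elstab} in both cases.

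Let $Z=\|\rho y\|+\|\sigma p\|$ and $e=\sum_Ke_K$. By \eqref{traceeq}, $b((y,\lambda),(0,\lambda))=F(0,\lambda)$. Then \eqref{bbound} and \eqref{bcoer} give $\|\lambda\|_h\lesssim\|y\|+h^2\|F\|$. Using this in \eqref{sigmap} in case (A), we obtain $Z\lesssim\ell^{-1}e^{1/2}+\|F\|$ in both cases. By \eqref{energy}, $e\lesssim Z\|\bl_0\|_h$, and \eqref{glstab} follows.\qed

\subsection{Proof of Lemma~\ref{lem:cacc}}
Let $j_*=\lfloor r/(8w)\rfloor$ and $t_j=r+8(j+1)w$. Let $\cC_j$ be the union of the cells whose squares have centers within distance $t_j$ of $x_0$. Then $B_r\subset\cC_0$, and $\cC_{j_*}$ lies in $B(x_0,4r)$. Define
\[
Q_j(\bl)=\ell^2H^{-4}\|\bl\|^2_{h,B_r}+e(\cC_j)+\ell^2\sum_{q\subset\cC_j}\osc_q(\mu)^2+
\begin{cases}h^{-2}\|\lambda\|^2_{h,\cC_j}&\text{in case (A)},\\ \ell^2\sum_{q\subset\cC_j}\osc_q(\lambda)^2&\text{in case (B)}.\end{cases}
\]
The bounds \eqref{ends} follow from \eqref{elstab} and $\osc_q(\lambda)\lesssim h^{-2}\|\lambda\|_{h,q}$.

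Fix $j<j_*$, and put $\Sigma=\cC_{j+1}\setminus\cC_j$ and $\Delta Q=Q_{j+1}(\bl)-Q_j(\bl)$. The shell $\Sigma$ contains $O(r/w)$ cells. On each of them we require that the minimizing affine functions in $\osc_q(\lambda)$ and $\osc_q(\mu)$ vanish. These are six linear conditions per cell. Under them $N_\Sigma^2=\sum_{q\subset\Sigma}\osc_q^2$ for both components, so
\begin{equation}\label{shell}
e(\Sigma)+\ell^2N_\Sigma(\mu)^2\le\Delta Q,\qquad\ell^{-1}\|\lambda\|_{h,\Sigma}\le\Upsilon(\Delta Q)^{1/2}.
\end{equation}
In case (B) these bounds also hold with $\lambda$ and $\mu$ exchanged.

Take a smooth cutoff $0\le\eta\le1$ with the derivative bounds of Lemma~\ref{lem:comm}, equal to $1$ on $B(x_0,t_j+3w)$ and to $0$ outside $B(x_0,t_j+4w)$. Then $\eta=1$ on $\cC_j$ and $\eta=0$ outside $\cC_{j+1}$. Moreover $\eta\cdot\lambda$ and $\eta\cdot\mu$ lie in $\Lambda_0^{(i)}$.

\smallskip
\emph{Step 1: the cost.} Test the two equations with $\eta\cdot\mu$ and $\eta\cdot\lambda$. With \eqref{cost} this gives
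\[
e(\cC_j)\le\sum_K\eta_Ke_K=\big[a(\lambda,\eta\cdot\mu)-a(\eta\cdot\lambda,\mu)\big]-I_\rho-I_\sigma,
\]
where $\tilde\eta=\eta-\eta_K$ as before and
\[
I_\rho=\sum_{K\in\Sigma}(\rho y,U_1(\tilde\eta\cdot\lambda))_K,\qquad I_\sigma=\sum_{K\in\Sigma}(\sigma p,U_2(\tilde\eta\cdot\mu))_K .
\]
By Lemma~\ref{lem:comm} and \eqref{shell}, the bracket is bounded by $CN_\Sigma(\mu)\|\lambda\|_{h,\Sigma}\lesssim\Upsilon\Delta Q$. Also
\[
|I_\rho|\lesssim\ell^{-1}e(\Sigma)^{1/2}\|\lambda\|_{h,\Sigma}\le\Upsilon\Delta Q .
\]
In case (B), $I_\sigma$ is bounded in the same way.

In case (A) there is no upper bound on $\sigma$, and we use \eqref{lattice}. If $(\sigma1,1)_K=0$, then $\sigma=0$ on $K$. Otherwise put $\bar p=(\sigma p,1)_K/(\sigma1,1)_K$ and split $\mu=\bar p+(\mu-\bar p)$. The polynomial $z=U_2(\tilde\eta\cdot1)$ is bounded in $L^\infty(K)$, by \eqref{Ubound} and an inverse inequality. Hence
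\[
|(\sigma p,\bar pz)_K|\lesssim\|p\|_{\sigma,K}\,|\bar p|\,\|1\|_{\sigma,K}\le e_K .
\]
By \eqref{lattice}, $|\bar p-m_K\mu|\le\|p-m_K\mu\|_{L^\infty(K)}$. An inverse inequality, \eqref{local} and \eqref{Ubound} then give
\[
\|\mu-\bar p\|_{h,K}\lesssim h\tn{\mu}_K+\|G\|\,\|\rho y\|_K\lesssim h\tn{\mu}_K+\tau^{-1}e_K^{1/2}.
\]
We have both \eqref{sigmap} and $\|\sigma p\|_K\le\|\sigma\|^{1/2}e_K^{1/2}$. By the condition on $\tau$ in (A), these imply $\|\sigma p\|_K\lesssim\tau(e_K^{1/2}+h^{-1}\|\lambda\|_{h,K})$. Since $|\tilde\eta|\lesssim h/w\le1$ and $\tau\le1/h$,
\[
|(\sigma p,U_2(\tilde\eta\cdot(\mu-\bar p)))_K|\lesssim(e_K^{1/2}+h^{-1}\|\lambda\|_{h,K})(hw^{-1}\tn{\mu}_K+e_K^{1/2}).
\]
Summing over $\Sigma$ gives $|I_\sigma|\lesssim\Delta Q$. In both cases we have shown that
\begin{equation}\label{costbound}
e(\cC_{j+1})=e(\cC_j)+e(\Sigma)\lesssim\Upsilon\Delta Q .
\end{equation}

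\smallskip
\emph{Step 2: the traces.} Let $s\in\Lambda_0^{(i)}$. Since $a(\eta\cdot s,\mu)=-(\rho y,U_1(\eta\cdot s))$, Lemma~\ref{lem:comm} gives
\[
|a(s,\eta\cdot\mu)|\lesssim\big(\ell^{-1}e(\cC_{j+1})^{1/2}+N_\Sigma(\mu)\big)\|s\|_h\lesssim\ell^{-1}(\Upsilon\Delta Q)^{1/2}\|s\|_h .
\]
Apply Lemma~\ref{lem:reg}(ii) to $\eta\cdot\mu$, which equals $\mu$ on $\cC_j$. This bounds the norm and oscillation terms for $\mu$ in $Q_j$ by $C\Upsilon\Delta Q$. In case (B) the same argument applies to $\lambda$.

In case (A), let $s\in\Lambda_0^{(i)}$ equal $\lambda$ on all edges of the elements of $\cC_j$, and zero elsewhere. It vanishes outside $\cC_{j+1}$. By \eqref{traceeq}, $b((y,\lambda),(0,s))=0$. Then \eqref{bbound} and \eqref{bcoer} give
\[
h^{-2}\|s\|_h^2\lesssim-b((y,\lambda-s),(0,s))\lesssim h^{-2}(\|y\|_{\cC_{j+1}}+\|\lambda\|_{h,\Sigma})\|s\|_h .
\]
By \eqref{shell} and \eqref{costbound}, $h^{-2}\|\lambda\|^2_{h,\cC_j}\lesssim\Delta Q$. This quantity also dominates $h^2H^{-4}\|\lambda\|^2_{h,B_r}$. Every term of $Q_j$ is now bounded, which proves \eqref{cacc}.\qed

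\section{Examples with both kinds of constraints}\label{sec:examples}

This section proves Theorem~\ref{thm:lower}. Here $\sigma=\ell^{-2}\chi_{\mathcal I}$ and $\rho=\ell^{-2}\chi_{\mathcal S}+\ell^2$. Put $R=2nH$ and $\Omega_*=(2R,3R)\times(0,1)$.

\subsection{A counting argument}
Suppose that we have a Euclidean space $\Xi$, and solutions of \eqref{hdg} depending linearly on $\xi\in\Xi$, such that
\begin{equation}\label{family}
\|\chi_{\{x_1<R\}}(f,g)\|_-\le C_3|\xi|,\qquad\|\chi_{\{x_1>R\}}(f,g)\|_-\le\tfrac12c_3|\xi|,\qquad\|p\|_{\sigma,\Omega_*}\ge c_3|\xi| .
\end{equation}
Discard the data in $\{x_1>R\}$. By \eqref{apriori}, the new solutions satisfy $\|p\|_{\sigma,\Omega_*}\ge\frac12c_3|\xi|$.

By induction, each vector in the $n$-th Krylov space is a combination of the vectors
\[
(\mathbf P_{\rm loc}\widehat{\mathbf S})^j\mathbf P_{\rm loc}\mathbf g_\Gamma,\qquad(\mathbf P_{\rm loc}\widehat{\mathbf S})^j\bm\phi,\qquad0\le j<n,
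\]
where $\bm\phi$ runs over the coarse functions. A local operator, such as $\widehat{\mathbf S}$, moves supports by at most $H$ in the $x_1$ direction. So the vectors of the first kind vanish on $\overline\Omega_*$. Those of the second kind do not depend on the data, and only the coarse functions of $O(n/H)$ edges can reach $\overline\Omega_*$. Thus $p_n|_{\Omega_*}$ lies in a fixed space of dimension at most $Cn^2m/H$. If
\begin{equation}\label{few}
Cn^2m/H<\dim\Xi,
\end{equation}
we can choose $\xi\ne0$ such that $p|_{\Omega_*}$ is $\sigma$-orthogonal to this space. Then
\[
\|p-p_n\|_\sigma\ge\tfrac12c_3|\xi|\ge\frac{c_3}{2C_3}\|(f,g)\|_- .
\]

It remains to construct large families that satisfy \eqref{family}. Both constructions use an envelope
\[
\psi(x)=\chi(x/R)e^{-x/R'},\qquad R/3\le R'\le R .
\]
The smooth function $\chi$ equals $1$ on $[\frac12,T]$ and vanishes outside $[\frac14,T+1]$, where $T\ge3$ is a large constant. We take $c_0$ so small that $(T+2)R\le1$. With constants independent of $T$,
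\begin{equation}\label{envelope}
\begin{gathered}
|\psi^{(i)}(x)|\lesssim R^{-i}e^{-x/R}\quad(i\le2),\\
\psi+R'\psi'=0\ \text{ on }[R/2,TR],\qquad|R'\psi'|\gtrsim1\ \text{ on }[2R,3R].
\end{gathered}
\end{equation}

\subsection{Pointwise weights}
Let $\theta$ be a small constant. Put $b=\theta\ell$ and $\delta=(R\ell/\theta)^{1/2}$, so that $R=b\delta^2/\ell^2$. For small $c_0$, both $b/\delta$ and $\delta/R$ are small. Let $\mathcal I$ be the union of the stripes $|x_1-2j\delta|<b$, and $\mathcal S$ the union of the stripes $|x_1-(2j+1)\delta|<b$.

Fix $\omega\in\pi\mathbb N$ with $0<\omega\delta\le1$. Let $Y_0$ be continuous, with $Y_0(2j\delta)=(-1)^j\psi(2j\delta)$ and $Y_0''=\omega^2Y_0$ between these nodes. At a node $x$, the measure $-Y_0''+\omega^2Y_0$ has the mass
\[
\frac{\omega}{\sinh2\omega\delta}\big(2\cosh(2\omega\delta)Y_0(x)-Y_0(x-2\delta)-Y_0(x+2\delta)\big).
\]
Midway between two nodes, $Y_0$ is the sum of the two nodal values divided by $2\cosh\omega\delta$. Also $|Y_0'|\lesssim\delta^{-1}e^{-x/R}$.

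Let $Y(x)$ be the mean of $Y_0$ over $(x-b,x+b)$. Construct $Z$ in the same way from the values $(-1)^j\psi((2j+1)\delta)$ at the nodes $(2j+1)\delta$. Put
\[
A=\frac{\omega\coth\omega\delta}{b},\qquad R'=\frac{\delta}{A\ell^2\cosh\omega\delta}=R\,\frac{\tanh\omega\delta}{\omega\delta\cosh\omega\delta}\in[R/3,R].
\]
Then $A$ is comparable to $1/(b\delta)$. Up to errors $O(\theta^2+\delta/R)Ae^{-x/R}$, Taylor's formula gives
\begin{align*}
-Y''+\omega^2Y&\approx(-1)^jA\psi,&\ell^{-2}Z&\approx(-1)^jAR'\psi'&&\text{on the $j$-th stripe of }\mathcal I,\\
-Z''+\omega^2Z&\approx(-1)^jA\psi,&\ell^{-2}Y&\approx-(-1)^jAR'\psi'&&\text{on the $j$-th stripe of }\mathcal S .
\end{align*}
The function $-Y''+\omega^2Y$ vanishes off $\mathcal I$, and $-Z''+\omega^2Z$ vanishes off $\mathcal S$.

Let $y=Y(x_1)\sin\omega x_2$ and $p=-Z(x_1)\sin\omega x_2$, and define $f$ and $g$ by \eqref{newton}. Then $f$ is supported in $\mathcal I$ and $g-\ell^2y$ in $\mathcal S$. On their supports both equal $\pm A(\psi+R'\psi')\sin\omega x_2$, up to the same errors. The term $\ell^2y$ has dual norm at most $\ell\|y\|\lesssim\ell R^{1/2}$.

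Divide these functions by $\ell A(Rb/\delta)^{1/2}$ and superpose them over $\omega$ with coefficients $\xi_\omega$. Different frequencies are orthogonal, since the weights depend only on $x_1$. By \eqref{envelope}, the first and third bounds in \eqref{family} hold with constants independent of $T$ and $\theta$. The data in $\{x_1>R\}$ have norm
\[
O(e^{-T}+\theta^2+\delta/R+\delta^2)\,|\xi| .
\]
Choosing $T$, then $\theta$, then $c_0$, we obtain \eqref{family} for the continuous problem with room to spare.

Now replace $y$ and $p$ by the scalar HDG solutions with loads $-\Delta y$ and $-\Delta p$. By Remark~\ref{rem:conv} they converge in $L^2$ as $h\to0$, uniformly for $|\xi|\le1$. Projection of the data onto $W$ does not increase their dual norms. So \eqref{family} holds for the discrete problem when $h$ is small. Since $\dim\Xi\gtrsim1/\delta$, condition \eqref{few} holds for $m\le c_0n^{-5/2}(H/\ell)^{1/2}$. This proves part (a).

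\subsection{Averaged weights}
Extend the mesh periodically to the plane. Let $\chi_{j,l}$ be the $L^2$-normalized characteristic function of the lower triangle of the square in column $j$ and row $l$. For an integer $M$ fixed below, let $\mathcal I$ consist of the lower triangles with $j\in2M\mathbb Z$, and $\mathcal S$ of those with $j\in M+2M\mathbb Z$.

\smallskip
\emph{Step 1: compactly supported solutions.} Under the discrete Fourier transform, $a$ becomes a Hermitian matrix $\hat A(t)$, $t\in(\mathbb R/2\pi\mathbb Z)^2$. Its entries are trigonometric polynomials, and they do not depend on $h$ because $\tau_1=1/h$. It is positive definite for $t\ne0$, since a trace of zero energy is constant. The map from a load $\sum z_{j,l}\chi_{j,l}$ to the moments $(y,\chi_{j,l})$ of the scalar HDG solution has the symbol $h^2\mathcal G(t)$, where
\[
\mathcal G(t)=\mathrm{const}+\hat v(t)^*\hat A(t)^{-1}\hat v(t)
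\]
and $\hat v$ is a vector of trigonometric polynomials. Reflection in the vertical axis of a column preserves the mesh and the lower triangles. So $\mathcal G$ and $\det\hat A$ are even in $t_1$. The constant trace $\mathbf 1$ satisfies $\hat A(0)\mathbf 1=0$ and $\hat v(0)^*\mathbf 1\ne0$. Since $\hat v^*\hat A^{-1}\hat v\ge|\hat v^*\mathbf 1|^2/(\mathbf 1^*\hat A\mathbf 1)$, we have $\mathcal G(t)\to\infty$ as $t\to0$.

Define
\[
\hat d(t)=\prod_{i=0}^{2M-1}\det\hat A(t_1+\pi i/M,t_2),\qquad\hat q=\hat d\,\mathcal G .
\]
These are the symbols of real, finitely supported kernels $d_{j,l}$ and $q_{j,l}$ that are even in $j$. Since $\hat d$ has period $\pi/M$ in $t_1$, the kernel $d$ is supported on $j\in2M\mathbb Z$. Also $d_0:=\hat d(\pi/(2M),0)>0$.

The matrix $\hat d\hat A^{-1}$ is a trigonometric polynomial. So for a finitely supported sequence $c$, the load $\sum(d*c)_{j,l}\chi_{j,l}$ has an HDG solution $Y[c]$ supported within distance $Ch$ of the support of $c$, and
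\[
(Y[c],\chi_{j,l})=h^2(q*c)_{j,l},\qquad\|Y[c]\|\le Ch^2\|c\|_{\ell^2}.
\]
Constants in the rest of this section may depend on $M$, except in Step~2.

\smallskip
\emph{Step 2: a nonzero transport speed.} Put
\[
v_0=\sum_{j\in M+2M\mathbb Z}\ \sum_l\,j\sin\Big(\frac{\pi j}{2M}\Big)q_{j,l},\qquad s_i=\frac{(2i+1)\pi}{2M}.
\]
The sum $\sum_{i=0}^{M-1}(-1)^i\sin(js_i)$ equals $M\sin(\pi j/(2M))$ if $j\in M+2M\mathbb Z$, and is zero otherwise. By evenness and periodicity, $\hat d(s_i,0)=d_0$ and $\partial_1\hat d(s_i,0)=0$. Therefore
\[
v_0=-\frac1M\sum_{i=0}^{M-1}(-1)^i\partial_1\hat q(s_i,0)=-\frac{d_0}M\sum_{i=0}^{M-1}(-1)^i\partial_1\mathcal G(s_i,0).
\]
The function $\mathcal G(s,0)$ is even and meromorphic, and it is analytic on $(0,\pi]$. It has a pole of some order $2\nu\ge2$ at $0$. Hence $\partial_1\mathcal G(s,0)=c's^{-2\nu-1}+O(s^{-2\nu+1})$ on $(0,\pi]$, with $c'\ne0$. The last sum is thus
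\[
c'(2M/\pi)^{2\nu+1}\sum_{i=0}^{M-1}\frac{(-1)^i}{(2i+1)^{2\nu+1}}+O(M^{2\nu}).
\]
The alternating sum here is at least $26/27$. So we can fix $M$, depending only on $k$, with $v_0\ne0$. Put $\alpha=|v_0|/(2d_0)$ and $\vartheta=-\operatorname{sign}v_0$. The relation $\ell^2=\alpha h^3/(nH)$ then reads
\begin{equation}\label{speed}
-\vartheta v_0h^3\ell^{-2}=d_0R .
\end{equation}

\smallskip
\emph{Step 3: the family.} Let $L$ be a large constant. Let $\Xi$ be spanned by disjointly supported translates of a hat sequence of width $L$, in the rows with $\frac14\le lh\le\frac34$. Then $\dim\Xi\gtrsim1/(Lh)$ and $\|\xi_{\cdot+1}-\xi\|_{\ell^2}\lesssim L^{-1}\|\xi\|_{\ell^2}$. Put $|\xi|^2=(R/h)\sum_l\xi_l^2$ and $R'=R$.

Let $\epsilon_j=\cos(\pi j/(2M))$ on the columns of $\mathcal I$, and $\epsilon'_j=\sin(\pi j/(2M))$ on the columns of $\mathcal S$. Both are zero on all other columns. Define
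\[
c_{j,l}=\epsilon_j\psi(jh)\xi_l,\qquad c'_{j,l}=\epsilon'_j\psi(jh)\xi_l .
\]
On a column $j$ of $\mathcal S$, the evenness of $q$ gives the exact formula
\[
(q*c)_{j,l}=\epsilon'_j\sum_{i\in\{M,3M,\dots\}}\ \sum_{l'}q_{i,l'}\sin\Big(\frac{\pi i}{2M}\Big)\big[\psi((j-i)h)-\psi((j+i)h)\big]\xi_{l-l'} .
\]
On a column of $\mathcal I$, $q*c'$ is given by the same expression with $-\epsilon_j$ in place of $\epsilon'_j$. Now use Taylor's formula and \eqref{speed}. Up to errors of $\ell^2$ norm $O(L^{-1}+h/R)|\xi|$,
\begin{align*}
d*c&\approx d_0\epsilon\psi\xi,&\vartheta(h/\ell)^2\,q*c'&\approx-d_0\epsilon R\psi'\xi&&\text{on the columns of }\mathcal I,\\
d*c'&\approx d_0\epsilon'\psi\xi,&\vartheta(h/\ell)^2\,q*c&\approx d_0\epsilon'R\psi'\xi&&\text{on the columns of }\mathcal S .
\end{align*}

Let $y=\ell^{-1}Y[c]$ and $p=\vartheta\ell^{-1}Y[c']$. For small $c_0$ they are supported inside $\Omega$. They solve \eqref{hdg} with
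\begin{align*}
f&=\ell^{-1}\sum_{\mathcal I}\big(d*c-\vartheta(h/\ell)^2q*c'\big)_{j,l}\,\chi_{j,l},\\
g&=\vartheta\ell^{-1}\sum_{\mathcal S}\big(d*c'+\vartheta(h/\ell)^2q*c\big)_{j,l}\,\chi_{j,l}+\ell^2y .
\end{align*}
Up to the stated errors, both coefficient sequences equal $\pm d_0(\psi+R\psi')\xi$. Their $\ell^2$ norms bound the dual norms of the two sums. The term $\ell^2y$ has dual norm at most $\ell\|y\|\lesssim h^2|\xi|$. Finally, $\|p\|_{\sigma,\Omega_*}$ is the $\ell^2$ norm of $(h/\ell)^2q*c'$ over $\mathcal I\cap\Omega_*$.

By \eqref{envelope}, the bounds \eqref{family} hold once $T$ and $L$ are large and $c_0$ is small. Condition \eqref{few} holds when $m$ is at most a small multiple of $n^{-2}H/h$. Since $H/h=(\alpha/n)^{1/3}(H/\ell)^{2/3}$, this proves part (b).\qed

\section{Concluding remarks}\label{sec:conclude}

In the setting of this paper, active sets do not prevent a convergence theory for BDDC, and small subdomains are not needed. The size of the coarse space depends on whether one or both of the zero order coefficients vary. Only Assumption~\ref{as:weights} was used for these coefficients. So Theorem~\ref{thm:main} also applies to $L^1$ control costs, to limited control or observation, and to the weights of barrier methods.

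The results have several limits. The convergence theorem concerns deluxe scaling and adaptive constraints, so it does not settle the convergence of the methods of \cite{LZ2,AKR} with their fixed coarse spaces. The tolerance $\varepsilon$ is surely pessimistic, and we have assumed exact arithmetic and performed no computations. Theorem~\ref{thm:lower} is a worst-case statement about active sets and right-hand sides, and it does not say that they occur in a typical Newton iteration. For pointwise weights, the optimal exponent lies between $1/2$ and $2/3$ and is not determined here. Three dimensions, nonconvex domains and dominant advection are not covered.

\begin{thebibliography}{99}

\bibitem{AKR} H.~Antil, K.~L.~A.~Kirk and U.~Rakhimov, \emph{A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control}, arXiv:2609.09541, 2026.

\bibitem{BH} M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math. 95 (2003), 1--28.

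\bibitem{Bre} S.~C.~Brenner, \emph{Poincar\'e--Friedrichs inequalities for piecewise $H^1$ functions}, SIAM J. Numer. Anal. 41 (2003), 306--324.

\bibitem{BDS} S.~C.~Brenner, C.~B.~Davis and L.-Y.~Sung, \emph{Additive Schwarz preconditioners for a state constrained elliptic distributed optimal control problem discretized by a partition of unity method}, arXiv:1811.07809, 2018.

\bibitem{CDGT} B.~Cockburn, O.~Dubois, J.~Gopalakrishnan and S.~Tan, \emph{Multigrid for an HDG method}, IMA J. Numer. Anal. 34 (2014), 1386--1425.

\bibitem{CM} T.~H.~Colding and W.~P.~Minicozzi II, \emph{Harmonic functions on manifolds}, Ann. of Math. 146 (1997), 725--747.

\bibitem{Doh} C.~R.~Dohrmann, \emph{A preconditioner for substructuring based on constrained energy minimization}, SIAM J. Sci. Comput. 25 (2003), 246--258.

\bibitem{DW} C.~R.~Dohrmann and O.~B.~Widlund, \emph{Some recent tools and a BDDC algorithm for 3D problems in $H(\mathrm{curl})$}, in Domain Decomposition Methods in Science and Engineering XX, Springer, 2013, 15--25.

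\bibitem{FMP} M.~Faustmann, J.~M.~Melenk and D.~Praetorius, \emph{$\mathcal H$-matrix approximability of the inverses of FEM matrices}, Numer. Math. 131 (2015), 615--642.

\bibitem{Gri} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{HH} N.~Haaf and R.~Herzog, \emph{Preconditioned latent variable proximal point method for optimal control problems with control constraints}, arXiv:2610.16678, 2026.

\bibitem{HN} M.~Heinkenschloss and H.~Nguyen, \emph{Neumann--Neumann domain decomposition preconditioners for linear-quadratic elliptic optimal control problems}, SIAM J. Sci. Comput. 28 (2006), 1001--1028.

\bibitem{HS} R.~Herzog and E.~Sachs, \emph{Preconditioned conjugate gradient method for optimal control problems with control and state constraints}, SIAM J. Matrix Anal. Appl. 31 (2010), 2291--2317.

\bibitem{HIK} M.~Hinterm\"uller, K.~Ito and K.~Kunisch, \emph{The primal-dual active set strategy as a semismooth Newton method}, SIAM J. Optim. 13 (2002), 865--888.

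\bibitem{Li} P.~Li, \emph{Harmonic sections of polynomial growth}, Math. Res. Lett. 4 (1997), 35--44.

\bibitem{LW} P.~Li and J.~Wang, \emph{Counting massive sets and dimensions of harmonic functions}, J. Differential Geom. 53 (1999), 237--278.

\bibitem{LZ1} S.~Liu and J.~Zhang, \emph{A balancing domain decomposition by constraints preconditioner for a hybridizable discontinuous Galerkin discretization of an elliptic optimal control problem}, arXiv:2504.02072, 2025.

\bibitem{LZ2} S.~Liu and J.~Zhang, \emph{Convergence analysis of a balancing domain decomposition method for an elliptic optimal control problem with HDG discretizations}, arXiv:2508.13997, 2025.

\bibitem{MS} J.~Mandel and B.~Soused\'ik, \emph{Adaptive selection of face coarse degrees of freedom in the BDDC and the FETI-DP iterative substructuring methods}, Comput. Methods Appl. Mech. Engrg. 196 (2007), 1389--1399.

\bibitem{MNN} K.-A.~Mardal, B.~F.~Nielsen and M.~Nordaas, \emph{Robust preconditioners for PDE-constrained optimization with limited observations}, BIT 57 (2017), 405--431.

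\bibitem{Park} J.~Park, \emph{Additive Schwarz methods for fourth-order variational inequalities}, arXiv:2301.07260, 2023.

\bibitem{PD} C.~Pechstein and C.~R.~Dohrmann, \emph{A unified framework for adaptive BDDC}, Electron. Trans. Numer. Anal. 46 (2017), 273--336.

\bibitem{PSWZ} J.~Peng, S.~Shu, J.~Wang and L.~Zhong, \emph{A BDDC method with an adaptive coarse space for three-dimensional advection-diffusion problems}, arXiv:2501.01676, 2025.

\bibitem{PST} M.~Porcelli, V.~Simoncini and M.~Tani, \emph{Preconditioning of active-set Newton methods for PDE-constrained optimal control problems}, SIAM J. Sci. Comput. 37 (2015), S472--S502.

\bibitem{SSZ} J.~Sch\"oberl, R.~Simon and W.~Zulehner, \emph{A robust multigrid method for elliptic optimal control problems}, SIAM J. Numer. Anal. 49 (2011), 1482--1503.

\bibitem{TL} X.~Tu and J.~Li, \emph{A balancing domain decomposition method by constraints for advection-diffusion problems}, Commun. Appl. Math. Comput. Sci. 3 (2008), 25--60.

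\bibitem{TZZ} X.~Tu, S.~Zeng and J.~Zhang, \emph{BDDC for reaction-diffusion equations with complex coefficients}, arXiv:2612.29614, 2026.

\bibitem{TZ} X.~Tu and J.~Zhang, \emph{BDDC algorithms for advection-diffusion problems with HDG discretizations}, Comput. Math. Appl. 101 (2021), 74--106.

\end{thebibliography}

\end{document}
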